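# Zero-Temperature Limits of Entropy-Regularized Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all policies are allowed and the action gap is positive, entropy regularization at temperature $\tau$ costs exponentially little unregularized value. Within a parametric class, the standard bound is only linear in $\tau$. We determine the exact behavior for log-linear policies whose features take finitely many values, including every finite Markov decision process with a full-support initial distribution. We assume no realizability, concentrability, action gap, or uniqueness of the optimum. The loss relative to the best policy in the class is either eventually zero, or asymptotic to $Ce^{-\Delta_\phi/\tau}$, or asymptotic to $C\tau^p\log^q(1/\tau)$. The attainable pairs $(p,q)$ are exactly those with $p>1$ and either $q=0$ or $q\ge p$. The exponent $\Delta_\phi$ is a Parametric Action Gap, given by a formula on the Newton polyhedron of the features. We also obtain the best possible linear translation from regularized to unregularized suboptimality. For almost every reward and feature map on a finite state space, the limiting policy is either deterministic at every state, with exponential loss, or uses every action at every state, with loss $\sim C\tau^2$. For features with infinitely many values, an integral test gives the sharp worst case.

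## 1 Introduction

**Motivation.** Entropy regularization is usually a means of solving an unregularized Markov decision process (MDP). A guarantee for the regularized objective must therefore be translated back, and the error of this translation dictates the choice of temperature. The usual translation costs $\mathcal O(\tau)$ (Geist et al., 2019; Cen et al., 2022). For unrestricted policies in a finite MDP, the true error is exponentially small (Müller and Cayci, 2024).

Tan (2026) uses an Exponential Translation to analyze a Natural Actor-Critic algorithm with log-linear policies. That work considers two behaviors of the regularized parametric optimum as $\tau\to0$. It remains interior in the *Stochastic Regime*, and it collapses in the *Deterministic Regime*. However, the translation is anchored at the global optimum, which a restricted family may be unable to approach. Against the best policy in the family, the linear penalty is used instead. Whether the two regimes are exhaustive is not examined. This leads to the following question:

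> *Which limits and which rates can the regularized optimum of a log-linear family exhibit as the temperature drops, and what takes the place of the action gap?*

**Table 1.** Bounds on the unregularized error caused by temperature $\tau$. Here $\Delta$ is the action gap of the MDP.

| Reference | Comparator | Error |
|---|---|---|
| Müller and Cayci (2024) | Global optimum | $e^{-(\Delta+o(1))/\tau}$, upper and lower bounds |
| Tan (2026), Theorem 3.1 | Global optimum | Translation tail $\mathcal O(e^{-\Delta/(2\tau)})$ |
| Tan (2026), Appendix F | Best log-linear policy | $\mathcal O(\tau)$ |
| **Ours** (Theorems 5.1, 5.2) | Best log-linear policy | Complete list of asymptotic laws |

**Table 2.** The regularization bias by regime, up to a constant factor.

| Regime | Possible orders (Theorem 5.1) | Almost every reward (Theorem 6.1) |
|---|---|---|
| Stochastic | $0$, or $\tau^p$ with $p$ rational | $\tau^2$ |
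| Deterministic | $e^{-\Delta_\phi/\tau}$, or $(\tau\log\frac1\tau)^p$ | $e^{-\Delta_\phi/\tau}$ |
| Mixed | $e^{-\Delta_\phi/\tau}$, or $\tau^p\log^q\frac1\tau$ | $\tau^2$ |

**Analysis and Results.** Our analysis separates the redistribution of probability among the actions used in the limit from the introduction of new actions.

- *Classification:* The bias obeys one of three laws. It is never of order $\tau$ and never a stretched exponential. The range $0<q<p$ is impossible, and every other pair with $p>1$ and $q\ge0$ occurs with at most three features.
- *Parametric Action Gap:* In the Deterministic Regime, the bias is exponentially small exactly when $\Delta_\phi>0$. A positive action gap of the MDP is neither necessary nor sufficient.
- *Exact Translation:* For every multiplier $K>1$ on the regularized gap, we identify the smallest valid translation tail.
- *Two Generic Regimes:* Under explicit general-position conditions, the two regimes of Tan (2026) are exhaustive in finite MDPs.
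- *Infinitely Many Feature Values:* The bias can dominate a nondecreasing function $f$ if and only if $\int_0^1f(\tau)\tau^{-2}\,\mathrm d\tau<\infty$.

The asymptotic results concern global maximizers in a fixed MDP. They do not give an algorithm for finding these maximizers, or an explicit temperature below which the asymptotics take effect.

**Related Works.** The closest result is that of Müller and Cayci (2024), which follows work on entropic penalties in linear programming (Cominetti and San Martín, 1994; Weed, 2018). These analyses optimize a linear objective over a polytope. The visitation measures of a log-linear family generally form a nonconvex set, and the power laws in Table 2 have no counterpart in that theory. Cayci et al. (2024) study regularized log-linear policies at a fixed temperature. Naskar et al. (2026) show that uniform Fisher non-degeneracy, combined with a small transferred approximation error, severely restricts the objective. We use neither condition. That a restricted policy class can make randomization optimal is known from partially observed problems (Singh et al., 1994; Müller and Montúfar, 2022).

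Our tools are classical. The boundary of an exponential family is described by Barndorff-Nielsen (1978). Tame geometry has been used to prove convergence of central paths (Graña Drummond and Peterzil, 2002) and of Gibbs measures at zero temperature (Brémont, 2003). Newton polyhedra are a standard device in asymptotic analysis (Varchenko, 1976).

**Notation.** We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between positive constants. The positive constants $c,C$ depend on the MDP and the features, and may change from line to line. Norms are Euclidean. Proofs are collected in Appendix A.

## 2 Problem Formulation

### 2.1 Setup and Structural Assumption

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,\mu)$ with a measurable state space, $2\le|\mathcal A|<\infty$, and bounded rewards. Let $d^\pi$ be the discounted state visitation distribution, and put $n^\pi\triangleq d^\pi/(1-\gamma)\ge\mu$. Write $V_0^\pi$, $Q_0^\pi$, and $J_0(\pi)$ for the unregularized values. With $H$ the Shannon entropy, the regularized objective is
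$$J_\tau(\pi)=J_0(\pi)+\tau\mathcal H(\pi),\qquad \mathcal H(\pi)\triangleq\int H(\pi(\cdot|s))\,n^\pi(\mathrm ds).$$

Let $\Pi$ be the family $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$, $\omega\in\mathbb R^d$. Define
$$\Phi(\tau)\triangleq\sup_{\pi\in\Pi}J_\tau(\pi),\qquad G(\pi)\triangleq\Phi(0)-J_0(\pi),\qquad \mathrm{Gap}_\tau(\pi)\triangleq\Phi(\tau)-J_\tau(\pi).$$
For a maximizer $\pi_\tau=\pi_{\omega^*_\tau}$ of $J_\tau$ over $\Pi$, the *regularization bias* is
$$b(\tau)\triangleq G(\pi_\tau).$$
The MDP has *action gap* $\Delta$ if every state has a unique optimal action, whose optimal action value exceeds all others by at least $\Delta$. We do not assume this.

**Assumption 1 (Finitely Many Feature Values).** There is a finite measurable partition $\mathcal C$ of $\mathcal S$ such that, on each cell $o\in\mathcal C$, the features $\phi(s,\cdot)$ are constant and $\mu(o)>0$.

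This covers finite MDPs with arbitrary features and full-support $\mu$. It also covers state aggregation and tile coding on continuous spaces. Rewards and transitions may vary within a cell.

Under Assumption 1, a policy in $\Pi$ is a finite array $\pi(a|o)$. We write $\bar\Pi$ for the compact closure of $\Pi$, and call $\pi\in\bar\Pi$ *optimal* if $G(\pi)=0$.

### 2.2 Local Coordinates and Optimization Regimes

Fix $\bar\pi\in\bar\Pi$. Let $\mathcal A_o$ be the support of $\bar\pi(\cdot|o)$, choose $a_o\in\mathcal A_o$, and set
$$\psi(o,a)\triangleq\phi(o,a)-\phi(o,a_o),\qquad I\triangleq\{(o,a):a\notin\mathcal A_o\}.$$
Write $\psi_i=\psi(o,a)$ for $i=(o,a)\in I$, and define
$$Y\triangleq\operatorname{span}\{\psi(o,a):a\in\mathcal A_o\},\qquad W\triangleq Y^\perp,\qquad X\triangleq\overline{\{(e^{w^\top\psi_i})_{i\in I}:w\in W\}}.$$
For $(y,x)\in Y\times X$, let
$$\pi[y,x](a|o)\propto\begin{cases}e^{y^\top\psi(o,a)},&a\in\mathcal A_o,\\ e^{y^\top\psi_i}x_i,&(o,a)=i\in I.\end{cases}$$
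Thus $y$ moves probability within the supports, and $x$ introduces the unused actions. The discounted number of unused actions taken, and the loss per such action, are
$$m(\pi)\triangleq\sum_{(o,a)\in I}n^\pi(o)\pi(a|o),\qquad D(y,x)\triangleq\frac{J_0(\pi[y,0])-J_0(\pi[y,x])}{m(\pi[y,x])}\quad(x\ne0).$$
We abbreviate $m(\pi[y,x])$ and $G(\pi[y,x])$ as $m(y,x)$ and $G(y,x)$.

**Lemma 2.1 (Local Product Structure).** *Under Assumption 1, the following hold.*

*(i) There are $\bar y\in Y$ with $\bar\pi=\pi[\bar y,0]$, and $v\in W$ with $v^\top\psi_i<0$ for all $i\in I$. Every $\pi[y,x]$ lies in $\bar\Pi$. The image of any neighborhood of $(\bar y,0)$ contains a neighborhood of $\bar\pi$ in $\bar\Pi$.*

*(ii) Uniformly near $(\bar y,0)$, we have $m\asymp\|x\|$, the function $D$ is bounded and Lipschitz in $y$, and*
$$\mathcal H(\pi[y,x])=\mathcal H(\pi[y,0])+m\log(1/m)+\mathcal O(m).\tag{1}$$

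A *limit policy* is a cluster point of regularized maximizers as $\tau\to0$. The next lemma shows that finite maximizers, whose existence is assumed by Tan (2026), always exist in our setting.

**Lemma 2.2 (Finite Maximizers and Their Limits).** *Under Assumption 1, for $\tau>0$ every maximizer of $J_\tau$ over $\bar\Pi$ lies in $\Pi$. For any limit policy $\bar\pi$, the maximizers can be chosen so that $\pi_\tau\to\bar\pi$. The policy $\bar\pi$ is optimal, and $\mathcal H^*\triangleq\mathcal H(\bar\pi)$ is the largest entropy of an optimal policy. Moreover, $\mathcal H(\pi_\tau)\ge\mathcal H^*$ and $b(\tau)\le C\tau$.*

A limit policy is in the *Stochastic Regime* if $I=\emptyset$, and in the *Deterministic Regime* if every $\mathcal A_o$ is a singleton. Otherwise it is in the *Mixed Regime*.

## 3 Bias and Translation Identities

The two identities below use only that $J_\tau$ is affine in $\tau$. They hold for any policy class, without Assumption 1.

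**Lemma 3.1 (Bias Identity).** *Wherever the convex function $\Phi$ is differentiable, every maximizer has the same bias, namely*
$$b(\tau)=\tau^2\frac{\mathrm d}{\mathrm d\tau}\frac{\Phi(\tau)-\Phi(0)}{\tau}.$$

**Lemma 3.2 (Exact Translation).** *For $K>1$, the smallest number $\mathrm{Tail}_K(\tau)$ such that*
$$G(\pi)\le K\,\mathrm{Gap}_\tau(\pi)+\mathrm{Tail}_K(\tau)\qquad\text{for all }\pi\in\Pi$$
*is $\mathrm{Tail}_K(\tau)=\Phi(0)-K\Phi(\tau)+(K-1)\Phi\big(\tfrac{K\tau}{K-1}\big)$.*

**Remark 3.1 (Unrestricted Policies).** Take the class of all policies in an MDP with action gap $\Delta$. The performance difference lemma and the Gibbs variational formula give
$$0\le\Phi(\sigma)-\Phi(0)\le\frac{\sigma}{1-\gamma}\log\big(1+(|\mathcal A|-1)e^{-\Delta/\sigma}\big).$$
Hence
$$G(\pi)\le2\,\mathrm{Gap}_\tau(\pi)+\frac{2\tau(|\mathcal A|-1)}{1-\gamma}e^{-\Delta/(2\tau)}.$$
Compared with Theorem 3.1 of Tan (2026), the multiplier no longer involves $1/\Delta$, and the prefactor is no longer exponential in $(1-\gamma)^{-1}$.

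# Part I. Arbitrary Rewards and Features

Throughout this part, Assumption 1 holds, and the coordinates of Section 2.2 are taken at a limit policy $\bar\pi$.

## 4 Parametric Action Gap

When $I\neq\emptyset$, define the *Parametric Action Gap*
$$\Delta_\phi\triangleq\liminf_{x\to0,\ x\in X\setminus\{0\}}D(\bar y,x)\in[0,\infty).$$
It is the lowest cost per use at which the family can begin to play actions outside the support of $\bar\pi$.

For $i=(o,a)\in I$, let
$$\Delta_i\triangleq\mathbb E_{s\sim d^{\bar\pi}}\big[V_0^{\bar\pi}(s)-Q_0^{\bar\pi}(s,a)\mid s\in o\big],\qquad\beta_i\triangleq n^{\bar\pi}(o)\,\bar\pi(a_o|o)\,e^{\bar y^\top\psi_i}.$$
Some $\Delta_i$ may be negative, because $\bar\pi$ need not be globally optimal.

Call a nonempty set $F\subseteq I$ *exposed* if some $w\in W$ satisfies $w^\top\psi_i=1$ on $F$ and $w^\top\psi_i>1$ on $I\setminus F$. These sets index the bounded faces of the Newton polyhedron $\operatorname{conv}\{\psi_i\}+\operatorname{cone}\{\psi_i\}$, projected onto $W$.

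**Lemma 4.1 (Newton Polyhedron Formula).**
$$\Delta_\phi=\min_{F\text{ exposed}}\ \inf_{w\in W}\ \frac{\sum_{i\in F}\beta_ie^{w^\top\psi_i}\Delta_i}{\sum_{i\in F}\beta_ie^{w^\top\psi_i}}.$$

For one-hot features, every singleton is exposed, so $\Delta_\phi=\min_i\Delta_i$ is the familiar tabular exponent. In general, an action outside all exposed sets is irrelevant, however attractive it is.

For example, take two equally likely absorbing states and actions $\{0,1\}$. Let $\phi(s,0)=0$, $\phi(1,1)=1$, and $\phi(2,1)=2$. Suppose action $1$ loses $1$ in the first state and gains $\varepsilon\in[0,1/2]$ in the second. The best policy in $\bar\Pi$ always plays $0$, and $\Delta_\phi=1$. The action gap of the MDP is $\varepsilon$.

**Corollary 4.1 (Hardness of the Exponent).** *Computing $\Delta_\phi$ is NP-hard, even for two-action MDPs with action gap at least $1/2$ whose globally optimal policy is given and lies in $\bar\Pi$.*

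## 5 Classification of the Regularization Bias

Let $k(y)\triangleq\mathcal H(\pi[y,0])-\mathcal H^*$. We call $\bar\pi$ *pinned* if
$$k(y)\le C\,G(y,0)\qquad\text{for all $y$ near }\bar y.$$
This means that a small entropy bonus cannot pay for moving probability within the existing supports. A deterministic limit policy is always pinned.

**Theorem 5.1 (Classification).** *Under Assumption 1, the following hold as $\tau\to0$, for any choice of maximizers.*

*(a) If $\bar\pi$ is pinned and $I=\emptyset$, then $b(\tau)=0$ for all sufficiently small $\tau$.*

*(b) If $\bar\pi$ is pinned, $I\ne\emptyset$, and $\Delta_\phi>0$, then for some $C_0>0$,*
$$b(\tau)\sim C_0e^{-\Delta_\phi/\tau}.$$

*(c) In every other case, for some $C_0>0$,*
$$b(\tau)\sim C_0\,\tau^p\log^q(1/\tau),\qquad p>1,\quad q\in\{0\}\cup[p,\infty).$$
*In the Stochastic Regime, $q=0$ and $p$ is rational. In the Deterministic Regime, $q=p$. If the features are rational, then so are $p$ and $q$.*

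The restrictions on $(p,q)$ in the display cannot be strengthened.

**Theorem 5.2 (Attainability).** *Every real pair with $p>1$ and $q\in\{0\}\cup[p,\infty)$ occurs in a finite MDP with $d\le3$. For every $p>1$, the pair $(p,p)$ occurs in the Deterministic Regime with three states, two actions, $d=1$, and action gap $1$.*

Combining Theorem 5.1 with Lemma 3.2 determines the optimal translation tail.

**Corollary 5.1 (Parametric Translation).** *Fix $K>1$. In case (a), $\mathrm{Tail}_K(\tau)=0$ for small $\tau$. In cases (b) and (c), respectively,*
$$\mathrm{Tail}_K(\tau)\sim\frac{KC_0}{\Delta_\phi}\,\tau\,e^{-(1-1/K)\Delta_\phi/\tau},\qquad \mathrm{Tail}_K(\tau)\sim\frac{K}{p-1}\Big[\Big(\frac K{K-1}\Big)^{p-1}-1\Big]b(\tau).$$

**Remark 5.1 (Implication for Actor-Critic Analyses).** After Assumption 9, Tan (2026) observes that the regularized rates for the Deterministic Regime also hold against the parametric optimum, but that the Exponential Translation is then unavailable. Corollary 5.1 supplies such a translation against the best policy in the class whenever $\Delta_\phi>0$. The translation itself adds no approximation-error term. When $\Delta_\phi=0$, no fixed multiplier gives an exponentially small tail.

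# Part II. Generic and Worst-Case Behavior

## 6 Generic Rewards and Features

For fixed features, all but two of the laws in Theorem 5.1 require exceptional rewards.

**Theorem 6.1 (Generic Rewards).** *Suppose that Assumption 1 holds and that $\phi(o,a)\ne\phi(o,a')$ whenever $a\ne a'$. Add $\rho(o,a)$ to the reward on each cell. For Lebesgue-almost every $\rho$, every limit policy $\bar\pi$ satisfies the following.*

*(i) If $\bar\pi$ is deterministic, then $\Delta_\phi>0$ and $b(\tau)\sim C_0e^{-\Delta_\phi/\tau}$.*

*(ii) Otherwise, $b(\tau)\sim C_0\tau^2$ with $C_0>0$.*

Both cases occur on open sets. With one state and features $(-1,0,1)$, rewards near $(0,0,1)$ give a deterministic limit, and rewards near $(0,1,0)$ give a stochastic limit. Placing these two problems in separate absorbing states, with separate feature coordinates, gives the Mixed Regime on an open set of rewards. That construction relies on linear dependence among the features, as the next theorem shows.

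**Theorem 6.2 (Two Regimes Are Generically Exhaustive).** *Let $\mathcal S$ be finite and let $\mu$ have full support. Suppose that every deterministic policy $\pi:s\mapsto a_s$ satisfies the following conditions.*

- *General position: among the vectors $\phi(s,a)-\phi(s,a_s)$, $a\ne a_s$, any $d$ or fewer are linearly independent, and no $d+1$ lie on an affine hyperplane.*
- *No ties: $Q_0^\pi(s,a)\ne V_0^\pi(s)$ whenever $a\ne a_s$.*

*Then every optimal policy in $\bar\Pi$ either has full support at every state or is deterministic at every state. For a deterministic limit policy,*
$$\Delta_\phi=\min\{\Delta_i:\{i\}\text{ is exposed}\}>0.$$

Each condition fails only on a finite union of proper algebraic sets. Theorems 6.1 and 6.2 therefore apply together for almost every $(\phi,r)$. In that case, given a deterministic limit policy, computing $\Delta_\phi$ takes one policy evaluation and one linear feasibility problem per unused state-action pair.

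## 7 Infinitely Many Feature Values

Theorem 5.1 implies $b(\tau)=\mathcal O(\tau^{1+c})$ for some $c>0$. Without Assumption 1 this fails, even under a uniform action gap.

**Theorem 7.1 (Integral Test).** *Let $f:(0,1]\to(0,\infty)$ be nondecreasing. There is an MDP with log-linear policies and finite regularized maximizers such that $b(\tau)\ge cf(\tau)$ for all small $\tau$ if and only if*
$$\int_0^1\frac{f(\tau)}{\tau^2}\,\mathrm d\tau<\infty.$$
*The MDP can be taken to have countably many states, two actions, one bounded feature, action gap $1$, and a deterministic limit policy.*

Thus the bias can stay above a multiple of $\tau/\log^2(1/\tau)$, but not above a multiple of $\tau/\log(1/\tau)$.

## Appendix A. Technical Details

### A.1 Tools from O-Minimal Geometry

Call a set or function *power-definable* if it is first-order definable from real constants, arithmetic, analytic functions restricted to compact boxes, and the powers $t^\alpha$ with $\alpha\in\mathbb R$. Call it *definable* if the unrestricted exponential is also allowed. These are the structures $\mathbb R_{\mathrm{an}}^{\mathbb R}$ and $\mathbb R_{\mathrm{an},\exp}$. Both classes are preserved by closures, suprema, limits, and derivatives.

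We use three published facts (Miller, 1994; van den Dries and Miller, 1994; van den Dries and Miller, 1996, Section 4).

- **(F1) Monotonicity.** A definable function of $t>0$ is $C^1$ and monotone for small $t$. In particular, it has a limit in $[-\infty,\infty]$ as $t\to0$.
- **(F2) Piecewise uniform asymptotics.** For a power-definable $F(t,L)$, there is a finite set of exponents with the following property. For each $L$, either $F(t,L)=0$ for small $t$, or $F(t,L)\sim c(L)t^p$ with $c(L)\ne0$ and $p$ in that set. If only rational powers are used to define $F$, the exponents are rational.
- **(F3) Łojasiewicz inequality.** If $u\ge0$ is continuous and power-definable on a compact set, with nonempty zero set $Z$, then $\operatorname{dist}(\cdot,Z)\le Cu^c$.

By (F2), a power-definable function that tends to $0$ as $t\to0$ is eventually at most $t^c$ in absolute value. One that tends to $\infty$ is eventually at least $t^{-c}$.

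**Lemma A.1 (Two-Variable Asymptotics).** *Let $F(t,L)\ge0$ be power-definable. There are $L_0,N_0$ such that, on the region $L\ge L_0$, $0<t\le L^{-N_0}$, either $F=0$ identically or $F\asymp t^pL^q$ for some $p,q$. The exponents are rational if only rational powers are used.*

**Proof.** Each of the finitely many alternatives in (F2) holds on a definable set of $L$. By (F1), a single alternative holds for all large $L$. If it is the nonzero alternative, then $c(L)$ is power-definable, so $c(L)\asymp L^q$.

Let $t_0(L)$ be the supremum of those $t_0\le1$ such that, for all $t<t_0$, we have $F(t,L)=0$ in the zero alternative, or $F(t,L)/(c(L)t^p)\in[1/2,2]$ in the other. This function is positive and power-definable. Hence $t_0(L)>L^{-N_0}$ for some $N_0$ and all large $L$. $\Box$

Under Assumption 1, the discounted series for $J_0(\pi)$ and $n^\pi(o)$ are series of polynomials in the array $\pi$. They converge locally uniformly for complex arrays with $\gamma\max_o\sum_a|\pi(a|o)|<1$. Both functions are therefore analytic near the policy polytope. It follows that $\mathcal H$ is definable and Hölder continuous.

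The substitution $t_j=e^{\omega_j}$ shows that $\bar\Pi$ is power-definable. The same substitution in a basis of $W$ applies to $X$, and needs only rational powers when the features are rational. Consequently, $G$, $m$, $k$, and $D$ are power-definable near $(\bar y,0)$, and $\Phi$ is definable.

### A.2 Proofs for Sections 2 and 3

**Proof of Lemma 2.1 (Local Product Structure).**

(i) *Coordinates.* Write $\omega=y+w\in Y\oplus W$. Then $\pi_\omega=\pi[y,x]$ with $x_i=e^{w^\top\psi_i}$. By continuity, $\pi[y,x]\in\bar\Pi$ for all $x\in X$.

Conversely, $y$ is a fixed linear function of the log-odds $\log\{\pi(a|o)/\pi(a_o|o)\}$, $a\in\mathcal A_o$. For $i=(o,a)\in I$, we have $x_i=e^{-y^\top\psi_i}\pi(a|o)/\pi(a_o|o)$. These formulas are continuous near $\bar\pi$, so they extend to nearby points of $\bar\Pi$. At $\bar\pi$ they give $x=0$. For $v$, take the component $w$ of any $\omega$ with $\pi_\omega$ sufficiently close to $\bar\pi$.

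(ii) *Loss per Unused Action.* We can write
$$m=\sum_ix_i\,B_i(y,x),\qquad J_0(\pi[y,0])-J_0(\pi[y,x])=\sum_ix_i\,g_i(y,x),$$
with smooth $g_i$ and smooth positive $B_i$. Since $x_i\ge0$, we have $m\asymp\|x\|$, and both $D$ and $\nabla_yD$ are bounded.

(iii) *Entropy.* The entropy terms with $a\in\mathcal A_o$ are smooth, so they differ by $\mathcal O(m)$ from their values at $x=0$. With $m_i=n^\pi(o)\pi(a|o)$, the remaining terms sum to
$$\sum_{i\in I}m_i\log\frac{n^\pi(o)}{m_i}=m\log\frac1m+\sum_{i\in I}m_i\log\frac m{m_i}+\mathcal O(m).$$
The last sum lies in $[0,m\log|I|]$, which proves (1). $\Box$

**Proof of Lemma 2.2 (Finite Maximizers and Their Limits).**

(i) *Finiteness.* Take coordinates at a maximizer of $J_\tau$ over $\bar\Pi$. Suppose $I\neq\emptyset$, and move to $x_i=e^{tv^\top\psi_i}$. By Lemma 2.1, the objective increases by at least $\tau m\log(1/m)-Cm$, which is positive for large $t$. Hence $I=\emptyset$, and the maximizer is $\pi_{\bar y}\in\Pi$.

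(ii) *Convergence.* The distance from a limit policy $\bar\pi$ to the set of maximizers at temperature $\tau$ is definable and has lower limit $0$. By (F1), it tends to $0$.

(iii) *Optimality.* For every optimal $\pi'$, the inequality $J_\tau(\pi_\tau)\ge J_\tau(\pi')$ reads
$$0\le b(\tau)\le\tau\{\mathcal H(\pi_\tau)-\mathcal H(\pi')\}.$$
The remaining claims follow from this inequality and continuity. $\Box$

**Proof of Lemmas 3.1 and 3.2.** The line $\sigma\mapsto J_\sigma(\pi_\tau)$ supports $\Phi$ at $\tau$. Therefore $\mathcal H(\pi_\tau)=\Phi'(\tau)$ and $b(\tau)=\Phi(0)-\Phi(\tau)+\tau\Phi'(\tau)$, which is Lemma 3.1. For Lemma 3.2, take the supremum over $\pi$ in the identity
$$G(\pi)-K\,\mathrm{Gap}_\tau(\pi)=\Phi(0)-K\Phi(\tau)+(K-1)J_{K\tau/(K-1)}(\pi).\qquad\Box$$

### A.3 Proofs for Section 4

**Proof of Lemma 4.1 (Newton Polyhedron Formula).**

(i) *First-Order Loss.* Apply the performance difference lemma to $\pi=\pi[\bar y,x]$ and $\bar\pi$. On $\mathcal A_o$ the two policies are proportional, so these actions contribute zero total advantage at every state. Since $n^\pi=n^{\bar\pi}+\mathcal O(\|x\|)$ in total variation,
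$$D(\bar y,x)=\frac{\sum_i\beta_ix_i\Delta_i}{\sum_i\beta_ix_i}+\mathcal O(\|x\|).\tag{2}$$

(ii) *Upper Bound.* Let $w_F$ expose $F$, and fix $w\in W$. Along $x_i=\exp\{(w-tw_F)^\top\psi_i\}$ with $t\to\infty$, expression (2) tends to the ratio in the lemma.

(iii) *Lower Bound.* Choose $x^{(n)}\to0$ along which $D(\bar y,x^{(n)})\to\Delta_\phi$. By density, we may take $x_i^{(n)}=e^{w_n^\top\psi_i}$. Pass to a subsequence on which $x^{(n)}/\|x^{(n)}\|$ converges, and let $F$ be the support of the limit.

Put $t_n=-\log\|x^{(n)}\|\to\infty$. The linear forms $w^\top\psi_i+t$, evaluated at $(w_n,t_n)$, stay bounded for $i\in F$ and tend to $-\infty$ for $i\notin F$. Project $(w_n,t_n)$ onto the subspace of $W\times\mathbb R$ where the forms indexed by $F$ vanish. This moves it by a bounded amount. For large $n$, the projection $(w',t')$ therefore has $t'>0$, and $-w'/t'$ exposes $F$.

The terms outside $F$ do not affect the limit of (2). That limit is thus at least the infimum associated with $F$. $\Box$

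**Proof of Corollary 4.1 (Hardness of the Exponent).** Given a graph on $d$ vertices, let $B$ be its adjacency matrix plus the identity. Use equally likely absorbing states $(i,j)\in\{1,\dots,d\}^2$. Action $0$ has feature $0$ and reward $1$. Action $1$ has feature $e_i+e_j$ and reward $(1-B_{ij})/2$.

Always playing $0$ is the unique globally optimal policy, and it lies in $\bar\Pi$. Here $x_{ij}=e^{w_i}e^{w_j}$, so (2) gives
$$\Delta_\phi=\tfrac12\big(1+\min_uu^\top Bu\big),$$
where $u$ ranges over probability vectors. By Motzkin and Straus (1965), this minimum is the reciprocal of the independence number of the graph. $\Box$

### A.4 Proofs for Section 5

Define
$$R(\tau)\triangleq\Phi(\tau)-\Phi(0)-\tau\mathcal H^*\ge0.$$
Choose $\pi_\tau=\pi[y_\tau,x_\tau]\to\bar\pi$, and restrict $(y,x)$ to the product $U$ of a small closed ball around $\bar y$ and a small closed ball of $X$ around $0$. For small $\tau$, Lemma 2.1 shows that $R(\tau)$ is the maximum over $U$ of
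$$J_\tau(\pi[y,x])-\Phi(0)-\tau\mathcal H^*=\tau k(y)-G(y,0)+m\big\{\tau\log(1/m)-D(y,x)+\mathcal O(\tau)\big\}.\tag{3}$$
The last term is zero when $m=0$. By Lemma 2.2, $G(y,0)=0$ implies $k(y)\le0$.

**Proof of Theorem 5.1 (Classification).** Steps (i)–(iv) show that $R$ vanishes in case (a), has order $\tau e^{-\Delta_\phi/\tau}$ in case (b), and is at least a power of $\tau$ in case (c). Steps (v)–(vii) find its exact order in case (c).

(i) *Unpinned Limits.* Let $E_0(g)\triangleq\max\{k(y):G(y,0)\le g\}$, with $y$ in the ball. If $\bar\pi$ is not pinned, then $E_0(g)/g$ is unbounded as $g\to0$. By (F2), $E_0(g)\ge cg^\theta$ for some $\theta\in(0,1)$ and all small $g$. Since $R(\tau)\ge\tau E_0(g)-g$, we obtain $R(\tau)\ge\tau^N$ for some $N$ and all small $\tau$.

(ii) *Pinned Limits.* Suppose that $\bar\pi$ is pinned, and shrink $U$ so that $k(y)\le CG(y,0)$ throughout. Let
$$u(y)\triangleq G(y,0)+\max\{-k(y),0\},\qquad Z\triangleq\{y:u(y)=0\}.$$
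For small $\tau$,
$$\tau k(y)-G(y,0)\le-\tau u(y).\tag{4}$$
If $I=\emptyset$, it follows that $R=0$ near zero. In Steps (iii) and (iv), we assume that $\bar\pi$ is pinned and $I\ne\emptyset$.

(iii) *Lower Bounds.* Fix $y\in Z$, so that $G(y,0)=k(y)=0$. Let $\delta(y)\triangleq\liminf_{x\to0}D(y,x)\ge0$. In particular, $\delta(\bar y)=\Delta_\phi$.

The function $t\mapsto\min\{D(y,x):m(y,x)=t\}$ is defined for small $t>0$, because $x$ can follow the ray generated by $v$. It is power-definable and tends to $\delta(y)$, so it is at most $\delta(y)+t^c$. By (3),
$$R(\tau)\ge t\{\tau\log(1/t)-\delta(y)-t^c-C\tau\}.$$
If $\delta(y)=0$, take $t=\tau^{1/c}$. Otherwise, take $t=e^{-\delta(y)/\tau-C-2}$. For small $\tau$, this gives
$$R(\tau)\ge\tau^N\ \text{ if }\delta(y)=0,\qquad R(\tau)\ge c\tau e^{-\delta(y)/\tau}\ \text{ if }\delta(y)>0.\tag{5}$$

(iv) *Exponential Upper Bound.* Suppose $\Delta_\phi>0$. Since $R>0$, (3) and (4) force $m_\tau\triangleq m(\pi_\tau)>0$. With $D_\tau\triangleq D(y_\tau,x_\tau)$,
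$$0<R(\tau)\le-\tau u(y_\tau)+m_\tau\{\tau\log(1/m_\tau)-D_\tau+C\tau\}\le C'\tau e^{-D_\tau/\tau}.\tag{6}$$
The last inequality follows by maximizing over $m_\tau$.

The Lipschitz property gives $\liminf D_\tau\ge\Delta_\phi$. Comparing (6) with (5) then shows that $\delta(y)\ge\Delta_\phi$ for every $y\in Z$. By compactness of $Z$ and the Lipschitz property, the function
$$t\mapsto\sup\{(\Delta_\phi-D(y,x))_+:y\in Z,\ 0<\|x\|\le t\}$$
tends to zero. It is power-definable, so $D(y,x)\ge\Delta_\phi-\|x\|^c$ for $y\in Z$ and small $x$.

Positivity in (6) gives
$$m_\tau\le Ce^{-D_\tau/\tau},\qquad u(y_\tau)\le m_\tau\{\log(1/m_\tau)+C\}.$$
Both quantities are thus at most $e^{-c/\tau}$. By (F3), $\operatorname{dist}(y_\tau,Z)$ is also exponentially small. Replacing $y_\tau$ by its nearest point in $Z$ yields $D_\tau\ge\Delta_\phi-o(\tau)$. Together with (5) and (6), this proves
$$R(\tau)\asymp\tau e^{-\Delta_\phi/\tau}.$$

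(v) *Controlling Unused Actions.* In case (c), Steps (i) and (iii) give $R(\tau)\ge\tau^N$. We first claim that every optimal $\pi'$ sufficiently close to $\bar\pi$ satisfies
$$m(\pi')\le\mathcal H^*-\mathcal H(\pi').\tag{7}$$
This is immediate when $m(\pi')=0$. Otherwise, consider
$$\iota(t)\triangleq\inf\{-k(y)/m(y,x):(y,x)\in U,\ G(y,x)=0,\ 0<m(y,x)\le t\}.$$
If this set is empty for some $t$, there is nothing more to prove. If not, (1) and the maximality of $\mathcal H^*$ give $\iota(t)\ge\log(1/t)-C$. Since $\iota$ is power-definable, (F2) improves this to $\iota(t)\ge t^{-c}$. Hence
$$\mathcal H(\pi')-\mathcal H^*\le m\{-m^{-c}+\log(1/m)+C\}\le-m,$$
which proves (7).

Let $\pi'_\tau$ be an optimal policy nearest to $\pi_\tau$. By (F3), their distance is at most $Cb(\tau)^c$. Hölder continuity gives
$$0\le\mathcal H(\pi_\tau)-\mathcal H(\pi'_\tau)\le Cb(\tau)^c,$$
and $\mathcal H^*$ lies between these two entropies. Using $b(\tau)\le C\tau$, (7), and the Lipschitz continuity of $m$, we obtain, for some rational $c_1>0$ and all small $\tau$,
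$$R(\tau)\le C\tau^{1+c},\qquad m(\pi_\tau)\le G(\pi_\tau)^{c_1}.\tag{8}$$

(vi) *Replacing the Logarithm by a Variable.* Define
$$\widetilde R(\sigma,\nu)\triangleq\max\big\{\sigma k(y)+\nu m(y,x)-G(y,x):(y,x)\in U,\ m(y,x)\le G(y,x)^{c_1}\big\}.$$
This function is nonnegative, power-definable, jointly convex, and nondecreasing in $\nu$. With $\ell=\log(1/\tau)$, we claim that
$$\widetilde R\big(\tau,\tfrac{c_1}4\tau\ell\big)\le R(\tau)\le2\widetilde R\big(\tau,(N+2)\tau\ell\big).\tag{9}$$

For the left inequality, a maximizer has $G\le C\tau\ell\le\tau^{1/2}$, and hence $m\le\tau^{c_1/2}$. Therefore $m\{\log(1/m)-C\}\ge c_1m\ell/4$, and (1) applies.

For the right inequality, $\pi_\tau$ is feasible by (8). Treating $m\ge\tau^{N+1}$ and $m<\tau^{N+1}$ separately gives
$$m\{\log(1/m)+C\}\le(N+2)m\ell+\tau^N.$$
Thus $R(\tau)\le\widetilde R(\tau,(N+2)\tau\ell)+\tau^{N+1}$, and the last term is at most $R(\tau)/2$.

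Now apply Lemma A.1 to $F(\tau,L)=\widetilde R(\tau,\tau L)$. For small $\tau$, both values of $L$ in (9) lie in the region of that lemma. The zero alternative is excluded because $R>0$. Hence
$$\widetilde R(\sigma,\nu)\asymp\sigma^{p-q}\nu^q\ \text{ on that region},\qquad R(\tau)\asymp\tau^p\ell^q.$$

(vii) *Restrictions on the Exponents.* The first bound in (8) gives $p>1$, and monotonicity in $\nu$ gives $q\ge0$.

Suppose that $0<q<p$, and fix $\varepsilon\in(0,1)$. The point $(\sigma,\nu)$ is the midpoint of $(\varepsilon\sigma,(2-\varepsilon)\nu)$ and $((2-\varepsilon)\sigma,\varepsilon\nu)$. Choose $\nu/\sigma$ large and then $\sigma$ small, so that all three points lie in the region. Convexity gives
$$1\le C(\varepsilon^{p-q}+\varepsilon^q),$$
with $C$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$.

In the Deterministic Regime, $k=0$, so $\widetilde R$ does not depend on $\sigma$ and $q=p$. In the Stochastic Regime, $m=0$, so $q=0$. In the Stochastic Regime, or with rational features, no irrational power is needed to define $\widetilde R$. The exponents are then rational.

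(viii) *Synthesis.* By (F1) and Lemma 3.1, $b=\tau^2(R/\tau)'$ for small $\tau$, for every choice of maximizers. This proves (a).

In the other cases, $R\asymp f$, where $f=\tau e^{-\Delta_\phi/\tau}$ or $f=\tau^p\ell^q$. By (F1), $R/f$ tends to some $C_1\in(0,\infty)$, and $(R/\tau)'/(f/\tau)'$ also has a limit. Since $R/\tau$ and $f/\tau$ tend to zero, l'Hôpital's rule identifies the second limit as $C_1$. Therefore
$$b(\tau)\sim\frac{\Delta_\phi}{\tau}R(\tau)\ \text{ in case (b)},\qquad b(\tau)\sim(p-1)R(\tau)\ \text{ in case (c)}.\tag{10}$$
This completes the proof. $\Box$

**Proof of Corollary 5.1 (Parametric Translation).** Lemma 3.2 gives $\mathrm{Tail}_K(\tau)=(K-1)R\big(\tfrac{K\tau}{K-1}\big)-KR(\tau)$. Substitute (10). $\Box$

For Theorem 5.2, we use a construction that prescribes the loss and the entropy separately.

**Lemma A.2 (Realization).** *Let $\psi_1,\dots,\psi_n\in\mathbb R^{d-1}$ lie in an open linear half-space, and write $x_i=e^{w^\top\psi_i}$. Let*
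$$\mathcal G(z,x)=g_0(z)+\sum_{i=1}^ng_i(z)x_i,$$
*where the $g_i$ are polynomials, $g_0(0)=0$, and $\mathcal G\ge0$ for all $z>-1$ and all $w$. Fix an integer $j\ge1$ and a sign. For every sufficiently large even $N$, there is a finite MDP with policy parameter $(\log(1+z),w)$ whose unique optimal policy in $\bar\Pi$ is at $(z,x)=(0,0)$. Near that policy,*
$$G\asymp\mathcal G+z^N+\|x\|^N,\qquad m\asymp\|x\|,\qquad k\sim\pm c\,z^{2j}.$$

**Proof.**

(i) *Construction.* Put $t=1+z$, $\psi_0=0$, and $x_0=1$. The actions are the pairs $(l,i)\in\{0,\dots,N\}\times\{0,\dots,n\}$. The initial distribution is uniform on the following states.

- At $s_0$, action $(l,i)$ has feature $(l,\psi_i)$. Its reward is minus the coefficient of $t^lx_i$ in $\mathcal G(t-1,x)+(t-1)^N$. It leads to $s_+$ with probability $\theta_l$, and otherwise to $s_1$.
- The state $s_+$ is absorbing, with zero features and zero rewards.
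- Each $s_i$, $1\le i\le n$, is absorbing. One action has zero feature and zero reward. The others have feature $(0,N\psi_i)$ and reward $-1$.

(ii) *Loss.* Let $S(t)=\sum_{l=0}^Nt^l$. Then
$$-J_0=\mu(s_0)\frac{\mathcal G(z,x)+z^N}{S(t)(1+\sum_{i\ge1}x_i)}+\sum_{i\ge1}n^\pi(s_i)\frac{(|\mathcal A|-1)x_i^N}{1+(|\mathcal A|-1)x_i^N}.$$
This is nonnegative. If it tends to zero, the second term forces $x\to0$, and the first then forces $t\to1$. Such a limit is available by the half-space condition. This proves uniqueness and the claims about $G$ and $m$.

(iii) *Entropy.* Let $h(t)$ be the entropy of the distribution $t^l/S(t)$. At $x=0$,
$$\mathcal H=\text{const}+\mu(s_0)\Big[h(t)+\frac{\gamma\log|\mathcal A|}{1-\gamma}\,\frac{\sum_l\theta_lt^l}{S(t)}\Big].$$
Let $\sum_lT_lt^l$ be the Taylor polynomial of degree $2j$, at $t=1$, of $S(t)\{\pm(t-1)^{2j}-h(t)\}$. Set
$$\theta_l=\frac12+\frac{1-\gamma}{\gamma\log|\mathcal A|}T_l.$$
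These numbers lie in $[0,1]$ when $\gamma$ is close to $1$. The bracket then equals a constant plus $\pm z^{2j}+\mathcal O(|z|^{2j+1})$. $\Box$

An affine rescaling places the rewards in $[0,1]$ without changing $(p,q)$.

**Proof of Theorem 5.2 (Attainability).**

(i) *Reduction.* Let $\alpha=p/(p-1)>1$ and $E(g)\triangleq\max\{\mathcal H(\pi)-\mathcal H^*:G(\pi)\le g\}$. Then $R(\tau)=\max_{g\ge0}\{\tau E(g)-g\}$. It suffices to arrange that
$$E(g)\asymp g^{1/\alpha}\log^{q/p}(1/g).\tag{11}$$
Indeed, maximizing over $g$ then gives $R\asymp\tau^p\log^q(1/\tau)$, and (10) applies. In each example below the optimum is unique, so $\{G\le g\}$ shrinks to it as $g\to0$.

(ii) *Three-State Example.* Use three equally likely absorbing states. Action $0$ has feature $0$, and action $1$ has features $1,1,\alpha$ in the three states. Action $0$ pays $1$ in the first and third states, action $1$ pays $1$ in the second, and all other rewards are zero. The action gap is $1$.

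The first two states together contribute a constant to $J_0$. With $\xi=e^\omega$, the loss $G$ is therefore proportional to $\xi^\alpha/(1+\xi^\alpha)$. As $\xi\to0$, we have $\mathcal H\asymp\xi\log(1/\xi)$. This gives (11) with $q=p$ and a deterministic limit.

(iii) *The Case $q=0$.* Choose $j$ with $\alpha j>j+2$. Apply Lemma A.2 with the positive sign, $N$ large, $\xi=e^w$, $u=z^2$, and
$$\mathcal G=u^{j+2}-(j+2)u\xi^{j+1}+(j+1)\xi^{j+2}+\xi^{\alpha j}.$$
By the arithmetic-geometric mean inequality, the first three terms have a nonnegative sum, which vanishes at $u=\xi$.

Suppose $G\le g$. Then $\xi\le Cg^{1/(\alpha j)}$. The same bound holds for $u$, since either $u\le C\xi$ or $\mathcal G\ge u^{j+2}/2$. Thus $k\le Cg^{1/\alpha}$, while $m\asymp\xi^{j+1}$ gives $m\log(1/m)=o(g^{1/\alpha})$.

Conversely, along $u=\xi$ we have $G\asymp\xi^{\alpha j}$ and $k\asymp\xi^j$. This proves (11).

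(iv) *The Case $q\ge p$.* Put $\chi=\alpha(q/p-1)\ge0$, and choose $j$ and $\lambda$ with $1+1/j<\lambda<\alpha$. Apply Lemma A.2 with the negative sign, $N$ large, $(\xi,\zeta)=(e^{w_1},e^{w_2})$, and
$$\mathcal G=\xi^\lambda(z\zeta-1)^2+(\xi^\lambda\zeta^2)^\alpha+\xi^\alpha(\xi\zeta^{2j})^\chi.$$
The $x_i$ are the five monomials in $(\xi,\zeta)$ that appear here, together with $\xi$, which has coefficient zero.

For the lower bound, take $z>0$ with $z^{2j}=\varepsilon\xi\log(1/\xi)$, and $\zeta=1/z$, for a small fixed $\varepsilon>0$. Then $\xi^\lambda\zeta^2=\mathcal O(\xi^{\lambda-1/j})$, and therefore
$$m\asymp\xi,\qquad G\asymp\xi^\alpha\log^{-\chi}(1/\xi),\qquad\mathcal H-\mathcal H^*\asymp\xi\log(1/\xi).$$
This gives the lower bound in (11), since $1+\chi/\alpha=q/p$.

For the upper bound, suppose that $G\le g$ and $\mathcal H\ge\mathcal H^*$, and put $L=\log(1/g)$. We have $\xi^\lambda\zeta^2\le Cg^{1/\alpha}$ and $2\xi^\lambda\zeta\le\xi^\lambda+\xi^\lambda\zeta^2$. The last two terms of $\mathcal G$ are at most $Cg$. Hence $m\le C(\xi+g^{1/\alpha})$.

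If $\xi>g^{1/\alpha}$, then $m\asymp\xi$, and (1) gives $z^{2j}\le C\xi L$. Also $(z\zeta-1)^2\le Cg^{1-\lambda/\alpha}\to0$. It follows that $\xi\zeta^{2j}\ge c/L$, so the last term of $\mathcal G$ yields $\xi^\alpha\le CgL^\chi$.

In either case, $m\le Cg^{1/\alpha}L^{\chi/\alpha}$. Since $k\le0$ near the optimum, (1) gives the upper bound in (11). $\Box$

### A.5 Proofs for Section 6

**Proof of Theorem 6.1 (Generic Rewards).** There are finitely many support patterns $(\mathcal A_o)$. We fix one and exclude three null sets of $\rho$. The first two are needed only when $Y\ne\{0\}$.

(i) *Nondegenerate Critical Points.* The perturbation adds $\langle\rho,\eta(y)\rangle$ to $J_0(\pi[y,0])$, where $\eta(y)_{o,a}=n^\pi(o)\pi(a|o)$. The vector $y$ is recovered smoothly from ratios of the entries of $\eta(y)$, so $\eta$ is an immersion. Thus $\nabla_yJ_0(\pi[y,0])$ is an affine surjection in $\rho$ for each $y$.

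Its zero set $\mathcal M$ is therefore a smooth affine bundle over $Y$, of the same dimension as the space of $\rho$. Apply Sard's theorem to the projection from $\mathcal M$ to $\rho$. For almost every $\rho$, all critical points in $y$ have a nonsingular Hessian.

(ii) *Nonzero Entropy Gradient.* The analytic function $\mathcal H(\pi[y,0])$ is positive. It tends to zero along a generic ray in $Y$, because the features distinguish the actions. Its gradient consequently vanishes only on a null subset of $Y$. The part of $\mathcal M$ above that subset is null, and so is its projection to $\rho$.

(iii) *Nonzero Gap.* Adding $t$ to every $\rho_i$, $i\in I$, leaves $J_0(\pi[y,0])$ unchanged and lowers $D(y,x)$ by exactly $t$. Consider a line in this direction on which (i) holds. The critical points are fixed along the line, and there are at most countably many. Hence only countably many $t$ give a critical point with $\liminf_{x\to0}D(y,x)=0$. The exceptional set of $\rho$ is definable, hence measurable, and it is null by Fubini's theorem.

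(iv) *Synthesis.* Outside these null sets, every limit policy with $I\ne\emptyset$ has $\Delta_\phi>0$. If it is deterministic, Theorem 5.1(b) applies.

Otherwise $Y\ne\{0\}$. The Hessian $\Lambda$ of $G(\cdot,0)$ at $\bar y$ is positive-definite, and $\nabla k(\bar y)\ne0$. On a small ball,
$$\max_y\{\tau k(y)-G(y,0)\}\sim\tfrac12\nabla k(\bar y)^\top\Lambda^{-1}\nabla k(\bar y)\,\tau^2.$$
The last term of (3) is zero at $x=0$, and is at most $C\tau e^{-\Delta_\phi/(2\tau)}$ when $U$ is small. Hence $R\sim C_0\tau^2$ with $C_0>0$, and (10) finishes the proof. $\Box$

**Proof of Theorem 6.2 (Two Regimes Are Generically Exhaustive).**

(i) *Excluding Mixed Supports.* Take the cells to be single states, and take coordinates at an optimal $\bar\pi$ with $I\neq\emptyset$. Lemma 2.1(i) gives $W\ne\{0\}$, so $\dim Y<d$. By general position, the vectors $\psi(s,a)$ with $a\in\mathcal A_s\setminus\{a_s\}$ number fewer than $d$ and are linearly independent.

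The log-odds within the supports can therefore be chosen freely. Thus $\bar\Pi$ contains every policy supported in the sets $\mathcal A_s$. Since $\mu$ has full support, $\bar\pi$ is optimal from every state in the MDP restricted to these actions. It uses all of them, so $Q_0^{\bar\pi}(s,a)=V_0^{\bar\pi}(s)$ for $a\in\mathcal A_s$.

The deterministic policy $s\mapsto a_s$ then has the same value functions as $\bar\pi$. The no-ties condition forces $\mathcal A_s=\{a_s\}$.

(ii) *Evaluating the Gap.* An exposed set $F$ lies on an affine hyperplane. It therefore has at most $d$ elements, whose vectors are linearly independent. Given $i\in F$, choose $w'$ with $w'^\top\psi_i=0$ and $w'^\top\psi_{i'}=1$ for $i'\in F\setminus\{i\}$. If $w$ exposes $F$, then $w+\varepsilon w'$ exposes $\{i\}$ for small $\varepsilon>0$.

The minimum in Lemma 4.1 is thus attained at a singleton. It is nonnegative by optimality, and nonzero by the no-ties condition. $\Box$

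### A.6 Proof for Section 7

**Proof of Theorem 7.1 (Integral Test).**

(i) *Necessity.* The function $(\Phi(\tau)-\Phi(0))/\tau$ is nondecreasing and takes values in $[0,\log|\mathcal A|/(1-\gamma)]$. Lemma 3.1 gives
$$\int_0^\infty\frac{b(\tau)}{\tau^2}\,\mathrm d\tau\le\frac{\log|\mathcal A|}{1-\gamma}.$$

(ii) *Construction.* For $j\ge3$, let $\eta_j=2^{-j}$ and $w_j=c_0f(8\eta_j)/\eta_j$. The integral condition allows us to choose $c_0$ so that $\sum_jw_j=1$. The products $w_j\eta_j$ are nonincreasing. Set $\varepsilon_3=1$, and choose $0<\varepsilon_j<\varepsilon_{j-1}$ so that $e^{-\varepsilon_{j-1}/\varepsilon_j}\le w_j\eta_j$.

Use absorbing states $(j,\pm)$ with initial masses $w_j(1\pm\eta_j)/2$. Action $0$ has feature $0$, and action $1$ has feature $-\varepsilon_j$. Action $0$ pays $1$ at $(j,+)$, action $1$ pays $1$ at $(j,-)$, and the other rewards are zero. The action gap is $1$.

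Let $u_j=(1+e^{\varepsilon_j\omega})^{-1}$, and let $h$ be the binary entropy. Then
$$(1-\gamma)G=\sum_jw_j\eta_ju_j,\qquad(1-\gamma)J_\tau=\text{const}+\sum_jw_j\{\tau h(u_j)-\eta_ju_j\}.$$

(iii) *Locating the Maximizer.* Fix $\tau<1$, and choose $n$ with $4\eta_n\le\tau<8\eta_n$. Suppose that $\omega\ge3/\varepsilon_n$, and replace it by $1/\varepsilon_n$. Every $u_j$ increases and remains below $1/2$. The last sum changes as follows.

- The terms $j<n$ lose at most $e^{-\varepsilon_{n-1}/\varepsilon_n}\le w_n\eta_n$ in total.
- For $j>n$, the concave function $\tau h(u)-\eta_ju$ loses at most its maximum minus its value at $1/2$. This difference is $\tau\log\cosh(\eta_j/(2\tau))\le\eta_j^2/(8\tau)$. The total loss is at most $w_n\eta_n/32$.
- The term $j=n$ gains at least $w_n(0.39\tau-0.27\eta_n)\ge1.29\,w_n\eta_n$. Here we use $h(\frac1{1+e})-h(\frac1{1+e^3})>0.39$ and $\frac1{1+e}<0.27$.

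The objective strictly increases. A negative $\omega$ is improved by changing its sign. Maximizers therefore exist, and all lie in $[0,3/\varepsilon_n]$.

(iv) *Synthesis.* At a maximizer, $u_n\ge(1+e^3)^{-1}>1/22$. Hence
$$b(\tau)\ge\frac{w_n\eta_n}{22}\ge\frac{c_0f(\tau)}{22}.$$
Finally, $b(\tau)\le\tau\log2/(1-\gamma)\to0$ forces $\omega^*_\tau\to\infty$. The limit policy plays action $0$ at every state. $\Box$
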